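\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\Prob}{\operatorname{Prob}}

\begin{document}

\title{Shrinkage Algorithms without Continuation in Compressive Sensing:
Exponential Speedup by Stepsizes and the Price of Line Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shrinkage algorithms for $\ell_1$-regularized least squares slow down as the
regularization parameter $\mu$ decreases, and the usual remedy is continuation
in $\mu$. We show that continuation can be replaced by a choice of stepsizes, and
that the usual line searches exclude every such choice. For a restricted isometry
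with orthonormal rows, iterative soft thresholding with alternating unit and long
steps converges globally at a linear rate independent of $\mu$. On random
compressive sensing problems with proportional dimensions, it reaches relative
accuracy $\epsilon$ in $O(\log(1/\epsilon))$ iterations, whereas FISTA needs
$\Omega(\mu^{-1/2})$. On the same problems, every safeguarded stepsize sequence
that keeps the objective below its initial value needs $\Omega(\mu^{-1/3})$
iterations, even if it is chosen with full knowledge of the data. This covers
Barzilai--Borwein steps with monotone or nonmonotone backtracking on the stepsize.
Searching along the shrinkage direction, as Xiao, Wu and Qi do, is exponentially
more powerful: we give a monotone method of that form which needs
$O(\log(1/(\mu\epsilon)))$ iterations.
\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{prob}
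\min_{x\in\R^n}\ F(x)=f(x)+\mu\|x\|_1,\qquad f(x)=\tfrac12\|Ax-b\|^2,
\end{equation}
where $A\in\R^{m\times n}$, $m<n$, and $\|A\|\le1$. Throughout, $\|\cdot\|$ is
the Euclidean norm or the induced operator norm, and $x^*$ is a minimizer. In
compressive sensing, $b=A\bar x+\omega$ with $\bar x$ sparse, and $\mu$ is
proportional to the noise level. Accurate data therefore call for a small $\mu$.

\subsection{Problem formulations}
Let $S_\tau(y)_i=\operatorname{sign}(y_i)\max\{|y_i|-\tau,0\}$. The algorithm
NBBL1 of Xiao, Wu and Qi \cite{XWQ} builds a direction from a spectral
coefficient $\lambda_k$ and a model parameter $h$, and then takes a step
$\alpha_k$ along it. With $t_k=h/\lambda_k$, $\theta_k=\alpha_k/h$ and
$\tau_k=\mu t_k$, its iteration is
\begin{equation}\label{iter}
y_k=x_k-t_k\nabla f(x_k),\qquad z_k=S_{\tau_k}(y_k),\qquad
x_{k+1}=x_k+\theta_k(z_k-x_k).
\end{equation}
The case $\theta_k\equiv1$ is iterative soft thresholding (ISTA). We call
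$t_k=\theta_k=1$ a \emph{unit step}.

A line search can act on either parameter. SpaRSA \cite{WNF} keeps $\theta_k=1$
and backtracks on $t_k$. NBBL1, like the method of Tseng and Yun \cite{TY}, keeps
$t_k$ and backtracks on $\theta_k$. In both cases the Armijo test and the
nonmonotone tests of \cite{GLL,ZH} enforce $F(x_k)\le F(x_0)$.

The comparisons in \cite{XWQ} use a matrix with orthonormal rows, a small $\mu$,
and $x_0=A^\top b$. NBBL1 falls behind only FPC-BB, a code that uses
continuation: it solves (\ref{prob}) for a decreasing sequence of values of
$\mu$. Closing this gap is left open there. We ask whether (\ref{iter}), with
$\mu$ fixed, can be as fast as continuation, and whether such speed is compatible
with a line search.

\subsection{Existing algorithms}
The first group of methods keeps $\mu$ fixed and uses bounded steps. ISTA
converges linearly \cite{BL,HYZ}, but its global constants deteriorate as
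$\mu\to0$. To reach a fixed relative accuracy, it needs order $\mu^{-1}$
iterations, and FISTA \cite{BT} needs order $\mu^{-1/2}$; see Section
\ref{prelim}.

The second group changes the problem. Continuation is used in
\cite{GPSR,HYZ,WNF}. Xiao and Zhang \cite{XZ} proved that it gives a global
geometric rate under a restricted eigenvalue condition, because it keeps all
iterates sparse. Agarwal, Negahban and Wainwright \cite{ANW} obtain geometric
convergence up to statistical accuracy by means of an $\ell_1$ constraint.

The third group uses occasional long steps. The silver schedule \cite{AP} was
extended to proximal gradient methods by Bok and Altschuler \cite{BA}. It gives
order $\mu^{-0.786\ldots}$ in our setting. For general smooth convex functions,
the silver exponent is optimal among deterministic predetermined schedules
\cite{JH}, and adaptive steps improve it slightly \cite{Div}. Much larger gains
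are known for smooth functions with separated scales \cite{Oym,BSLS} or with a
ravine \cite{DDJ}, where short steps repair the damage done by a long one. We
borrow this idea. Kelner et al.\ \cite{BSLS} also show that exact line search is
slow on their class. These results do not cover (\ref{prob}), whose slow part is
nonsmooth and coupled to the fast part.

To our knowledge, no dimension-free bound better than a power of $1/\mu$ was
known for (\ref{iter}) at fixed $\mu$. Nor was a lower bound known for all
line-searched stepsize rules.

\subsection{Contributions and organization}
We summarize the results on the following \emph{random model}. Fix
$\delta\in(0,\delta_0]$, $\rho\in(0,\rho_0(\delta)]$ and $\Gamma\ge1$, where
$\delta_0$ and $\rho_0(\delta)$ are small positive constants.
\begin{itemize}
\item The matrix $A$ has $m=\lfloor\delta n\rfloor$ orthonormal rows, which span
a uniformly distributed subspace.
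\item The signal $\bar x$ is deterministic. It has $\lfloor\rho n\rfloor$ nonzero
entries, whose moduli differ by a factor of at most $\Gamma$, and
$\|\bar x\|^2=n/\delta$.
\item The data are $b=A\bar x$, and the starting point is $x_0=A^\top b$.
\end{itemize}
The normalization makes the entries of $x_0$ of unit size.

\begin{theorem}\label{main}
There are $c,C,\mu_0>0$, depending only on $\delta,\rho,\Gamma$, such that for
large $n$ and $n^{-1/2}\le\mu\le\mu_0$ the following statements hold with
probability at least $1-\exp(-cn^{2/3})$.
\begin{enumerate}
\item[(a)] Let $L\ge1$ and $\theta\in(0,1]$. Every run of {\rm(\ref{iter})} with
$0<t_k\le\exp(n^{1/4})$, $\theta\le\theta_k\le1$ and $F(x_k)\le LF(x_0)$ that
reaches $\|x_N-x^*\|\le\frac12\|x^*\|$ has
\[
N\ge c\Big(\frac{\theta^2}{L\mu}\Big)^{1/3}.
\]
\item[(b)] For every $\epsilon\in(0,\frac12]$, Algorithm {\rm\ref{alg1}} reaches
$\|x_N-x^*\|\le\epsilon\|x^*\|$ with $N\le C\log(1/\epsilon)$. It has
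$\theta_k\equiv1$, predetermined $t_k$, and $F(x_k)\le(C/\mu)F(x_0)$.
\item[(c)] Algorithm {\rm\ref{alg2}} reaches the same accuracy with
$N\le C\log(1/(\mu\epsilon))$. It has the form {\rm(\ref{iter})} with
$0<\theta_k\le1$, and $F(x_k)$ is nonincreasing.
\end{enumerate}
\end{theorem}

Part (a) holds for all parameter sequences simultaneously, so the stepsizes may
depend on $A$, $b$ and $x^*$ in any way. The upper bound on $t_k$ is a very weak
form of the usual safeguard on $\lambda_k$. With $L=\theta=1$, part (a) shows that
no stepsize formula can make SpaRSA or backtracking ISTA competitive with
continuation.

Part (b) shows that the obstruction is the line search. For $\mu=n^{-1/2}$ and a
fixed accuracy, removing it reduces the number of iterations from
$\Omega(n^{1/6})$ to $O(1)$. By (a) and (b) together, ISTA can finish in $O(1)$
iterations only if the objective rises by a factor of order $1/\mu$, and a rise
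of this order suffices. Part (c) shows that the second parameter in \cite{XWQ}
gives another way around the obstruction.

The upper bounds are deterministic. They hold for all restricted isometries,
for noisy data, and from any starting point.

Section \ref{secalg} describes the two algorithms, and Section \ref{secconv}
proves their rates. Section \ref{seclow} proves the lower bound and completes the
proof of Theorem \ref{main}. Section \ref{secext} treats general matrices and the
trace norm. Section \ref{seccon} lists what remains open.

\section{Algorithms}\label{secalg}
\subsection{Preliminary results}\label{prelim}
Let $H=A^\top A$, let $P$ be the orthogonal projector onto the range of
$A^\top$, and let $Q=I-P$. Choose $\chi\ge1$ with $H\succeq P/\chi$. For
orthonormal rows, $H=P$ and $\chi=1$. We write $R=\|\cdot\|_1$, and $G=\sqrt n$
for its Lipschitz constant.

In (\ref{iter}) we have $z_k=y_k-\tau_k\xi_k$ with $\xi_k\in\partial R(z_k)$.
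Since $Q\nabla f=0$,
\begin{equation}\label{null}
Qx_{k+1}=Qx_k-\theta_k\tau_kQ\xi_k,\qquad \|\xi_k\|\le G .
\end{equation}
In the random model, the null space component has to travel a distance of order
$\sqrt n$. This requires $\sum_k\theta_kt_k=\Omega(1/\mu)$. Bounded steps
therefore need $\Omega(\mu^{-1})$ iterations. The first $N$ silver steps sum to
$O(N^{\log_2(1+\sqrt2)})$, so they need $\Omega(\mu^{-0.786})$. For FISTA with
unit step, the same computation gives
$\|Q(x_{k+1}-x_k)\|\le\|Q(x_k-x_{k-1})\|+\mu G$, so it needs
$\Omega(\mu^{-1/2})$.

For $0<\beta\le G$, call a point $x^\circ$ \emph{$\beta$-sharp} if
\[
R(x^\circ+v)\ge R(x^\circ)+\beta\|v\|\qquad\text{for all }v\in\ker A.
\]
Our rates depend on the number
\[
\kappa=\chi G^2/\beta^2 .
\]

\begin{lemma}\label{basic}
Let $x^\circ$ be $\beta$-sharp, $u=z-x^\circ$ and $\xi\in\partial R(z)$. Then
\[
R(z)-R(x^\circ)\ge\beta\|Qu\|-G\|Pu\|,\qquad
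\ip{\xi}{Qu}\ge\beta\|Qu\|-2G\|Pu\|.
\]
\end{lemma}
\begin{proof}
The first inequality follows from $R(z)\ge R(x^\circ+Qu)-G\|Pu\|$. For the second,
use $\ip{\xi}{u}\ge R(z)-R(x^\circ)$ and $\ip{\xi}{Pu}\le G\|Pu\|$.
\end{proof}

The next lemma describes a long step that is strongly damped.

\begin{lemma}\label{damped}
Let $t_k=t\ge1$ and $\theta_k=1/t$. Then $F(x_{k+1})\le F(x_k)$. If also
$t_{k+1}=t$, then
\begin{equation}\label{breg}
y_{k+1}=y_k-\nabla f(z_k)-\mu\xi_k .
\end{equation}
\end{lemma}
\begin{proof}
Let $d=z_k-x_k=-t(\nabla f(x_k)+\mu\xi_k)$. Then
\[
\Delta:=\ip{\nabla f(x_k)}{d}+\mu\big(R(z_k)-R(x_k)\big)
\le\ip{\nabla f(x_k)+\mu\xi_k}{d}=-\|d\|^2/t .
\]
By convexity of $R$,
$F(x_{k+1})-F(x_k)\le\theta_k\Delta+\frac12\theta_k^2\|d\|^2\le\frac12\theta_k\Delta\le0$.
Finally, $y_{k+1}-y_k=d/t-Hd$ and $Hd=\nabla f(z_k)-\nabla f(x_k)$, which gives
(\ref{breg}).
\end{proof}

\subsection{Algorithms}
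Unit steps reduce $\nabla f$ to size $O(\mu)$. After that, a step of length of
order $1/\mu$ moves the iterate by a bounded amount. By (\ref{null}), it acts on
the null space as a subgradient step for $R$. The first algorithm lets these long
steps decrease geometrically, as in Goffin's subgradient method \cite{Gof}.

\begin{algorithm}\label{alg1}\rm {\bf (Long and short steps)}\\
{\bf Initialization:} Choose $x_0$ and $D_0\ge4(G/\beta)\|x_0-x^*\|$. Put
\[
D_j=\Big(1-\frac1{160\kappa}\Big)^jD_0,\qquad T_j=\frac{D_j}{40\kappa\beta\mu}.
\]
Let $\ell=1$ if $\chi=1$, and $\ell=\lceil\chi\log(10\max\{1,T_0\})\rceil$
otherwise. Set $j=0$.\\
{\bf Step 1.} Take $\ell$ unit steps.\\
{\bf Step 2.} Take one step with $t_k=\max\{1,T_j\}$ and $\theta_k=1$.\\
{\bf Step 3.} This completes cycle $j$. Increase $j$ by one and return to Step 1.
\end{algorithm}

Apart from the small term $\mu\xi_k$, recursion (\ref{breg}) is the linearized
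Bregman iteration \cite{YOGD,LY}. (A related duality for conditional gradient
methods appears in \cite{Bach}.) So the trial points $z_k$ can approach $\bar x$
while $Qx_k$ hardly moves. The second algorithm waits for this and then jumps to
the trial point.

\begin{algorithm}\label{alg2}\rm {\bf (Monotone method)}\\
{\bf Initialization:} Choose $x_0$, $D\ge\|x_0-\bar x\|$ and an integer $K$. Put
$\tau=4D/\beta$ and $t=\tau/\mu$.\\
{\bf Step 1.} For $k<K$, use $t_k=t$ and $\theta_k=1/t$.\\
{\bf Step 2.} Use $t_K=t$. Take $\theta_K=1$ if $F(z_K)\le F(x_K)$, and
$\theta_K=1/t$ otherwise.\\
{\bf Step 3.} For $k>K$, take unit steps.
\end{algorithm}

\begin{remark}\rm
Algorithm \ref{alg1} needs only bounds on $\beta$, $\chi$ and $\|x_0-x^*\|$. The
last one enters logarithmically, and a computable bound follows from
$\|x^*\|\le\|x^*\|_1\le\|A^\dagger b\|_1$.
\end{remark}

\begin{remark}\rm
Algorithm \ref{alg1} is not a rescaled continuation method. The ratio
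$\tau_k/t_k$ equals $\mu$ at every step, $x^*$ is a fixed point of every step, and
the iterates need not be sparse.
\end{remark}

\section{Convergence analysis}\label{secconv}
We use the standard hypothesis of compressive sensing. Numerical constants have
not been optimized.

\begin{assumption}\label{rip}
There are $\gamma>0$ and a positive integer $r\le n$ such that
$\frac\gamma2\|v\|^2\le\|Av\|^2\le2\gamma\|v\|^2$ for all $v$ with at most $r$
nonzero entries. Moreover $b=A\bar x+\omega$, where
$\|A^\top\omega\|_\infty\le\mu/2$ and $\bar x$ has $s\le10^{-4}r$ nonzero
entries.
\end{assumption}

Put $\xi^*=-\nabla f(x^*)/\mu$. Then $\xi^*\in\partial R(x^*)$ and $Q\xi^*=0$.
The following lemma uses familiar arguments from sparse recovery; compare
\cite{BRT,RBA}.

\begin{lemma}\label{sharp}
Under Assumption {\rm\ref{rip}}, both $\bar x$ and $x^*$ are $\beta$-sharp with
$\beta=\sqrt r/24$, so that $\kappa=576\chi n/r$. The minimizer $x^*$ is unique,
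and $\|x^*-\bar x\|\le5\kappa\beta\mu$.
\end{lemma}
\begin{proof}
Split any vector $v$ into blocks $v^0,v^1,\dots$ of $r$ entries, in order of
decreasing modulus. Then $\sum_{j\ge1}\|v^j\|\le\|v\|_1/\sqrt r$ and
$\|v^0\|\le\sqrt{2/\gamma}\,\|Av\|+2\sum_{j\ge1}\|v^j\|$. Hence
\begin{equation}\label{shell}
\|v\|\le\sqrt{2/\gamma}\,\|Av\|+3\|v\|_1/\sqrt r .
\end{equation}
In particular, $\|v\|_1\ge\sqrt r\|v\|/3$ on $\ker A$. The sharpness of $\bar x$
now follows from
\begin{equation}\label{decomp}
\|\bar x+v\|_1-\|\bar x\|_1\ge\|v\|_1-2\sqrt s\,\|v\|.
\end{equation}

Let $w=x^*-\bar x$, so that $Hw=A^\top\omega-\mu\xi^*$. We have
$\ip{\xi^*}{w}\ge\|x^*\|_1-\|\bar x\|_1$. By (\ref{decomp}) and (\ref{shell}),
\[
\|Aw\|^2\le\mu\big(2\sqrt s\,\|w\|-\tfrac12\|w\|_1\big)\le\mu\sqrt{8s/\gamma}\,\|Aw\|.
\]
Let $E=\{i:|\xi_i^*|>3/4\}$. On $E$ we have $|(Hw)_i|>\mu/4$. So every
$J\subset E$ with $\#J\le r$ satisfies
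$\#J\,\mu^2/16\le2\gamma\|Aw\|^2\le16\mu^2s$. It follows that
$\#E\le256s\le r/36$.

The vector $x^*$ vanishes outside $E$. For $v\in\ker A$ we have
$\ip{\xi^*}{v}=0$, and therefore
\begin{align*}
\|x^*+v\|_1-\|x^*\|_1&=\sum_i\big(|x_i^*+v_i|-\xi_i^*(x_i^*+v_i)\big)\\
&\ge\frac14\sum_{i\notin E}|v_i|
\ge\frac14\Big(\frac{\sqrt r}3-\frac{\sqrt r}6\Big)\|v\| .
\end{align*}
Thus $x^*$ is $\beta$-sharp. It is unique because all minimizers have the same
image under $A$.

Finally, $\|Pw\|\le\chi\|Hw\|\le\frac32\chi\mu G$. Lemma \ref{basic} with
$x^\circ=\bar x$ and $\xi=\xi^*$ gives $\|Qw\|\le2(G/\beta)\|Pw\|$. Hence
$\|w\|\le\frac92\kappa\beta\mu$.
\end{proof}

Unit steps are efficient within distance $O(\mu)$ of the solution.

\begin{lemma}\label{local}
Let $x^*$ be $\beta$-sharp and $e=x-x^*$. Then
\begin{equation}\label{growth}
\min\Big\{\frac{\|e\|^2}{36\kappa},\ \mu\beta\|e\|\Big\}
\le2\big(F(x)-F(x^*)\big)\le\|e\|^2+4\mu G\|e\| .
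\end{equation}
If $\|e\|\le M\mu\beta$ with $M\ge36\kappa$, then the error $e'$ after a unit
step satisfies $\|e'\|^2\le\|e\|^2/(1+1/M)$.
\end{lemma}
\begin{proof}
We have
\[
F(x)-F(x^*)=\tfrac12\|Ae\|^2+\mu\big(R(x)-R(x^*)-\ip{\xi^*}{e}\big).
\]
The term in parentheses lies in $[0,2G\|e\|]$, which gives the upper bound. By
Lemma \ref{basic} and $Q\xi^*=0$, this term is also at least
$\beta\|Qe\|-2G\|Pe\|\ge\beta\|e\|-3G\|Pe\|$. If $\|Pe\|\le\beta\|e\|/(6G)$, it
is therefore at least $\beta\|e\|/2$. Otherwise
$\|Ae\|^2\ge\|e\|^2/(36\kappa)$. This proves (\ref{growth}).

A unit step from $x$ to $x'$ satisfies $\|e'\|^2+2(F(x')-F(x^*))\le\|e\|^2$
\cite[Lemma 2.3]{BT}. Hence $\|e'\|\le M\mu\beta$, and (\ref{growth}) gives
$2(F(x')-F(x^*))\ge\|e'\|^2/M$.
\end{proof}

\begin{theorem}\label{fast}
Let $x^*$ be $\beta$-sharp. Every iterate in cycle $j$ of Algorithm
{\rm\ref{alg1}}, including the starting point of the cycle, lies within $2D_j$ of
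$x^*$. For $\epsilon<2D_0$, the error is therefore at most $\epsilon$ after
\[
(\ell+1)\big\lceil160\kappa\log(2D_0/\epsilon)\big\rceil
\]
iterations. Under Assumption {\rm\ref{rip}} and $AA^\top=I$, this number is
$O\big(\frac nr\log\frac{D_0}\epsilon\big)$, uniformly in $\mu$.
\end{theorem}
\begin{proof}
Let $J$ be the first index with $T_J<1$. We show that for $j\le J$ the error at
the start of cycle $j$ satisfies
\begin{equation}\label{inv}
\|Qe\|\le D_j,\qquad \|Pe\|\le\frac{\beta D_j}{4G}=10\chi\mu G\,T_j .
\end{equation}
This holds for $j=0$. Assume it for some $j<J$. A step of length $t$ with
$\theta_k=1$ maps the error $e$ to
\[
e'=(I-tH)e-t\mu(\xi-\xi^*),\qquad \xi\in\partial R(x^*+e').
\]

Consider first the component $Pe$. A unit step gives
$\|Pe'\|\le(1-1/\chi)\|Pe\|+2\mu G$. Since $T_j\ge1$, it preserves the second
bound in (\ref{inv}). After $\ell$ unit steps we have $\|Pe\|\le3\chi\mu G$. As
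$\|I-T_jH\|\le T_j$, the long step then gives
\[
\|Pe'\|\le5\chi\mu G\,T_j\le10\chi\mu G\,T_{j+1}.
\]
In particular, $2G\|Pe'\|\le\beta D_j/2$ after every step of the cycle.

Next, $Qe=Qe'+t\mu Q\xi$. By Lemma \ref{basic},
\[
\|Qe\|^2\ge\|Qe'\|^2+2t\mu\ip{\xi}{Qe'}
\ge\|Qe'\|^2+2t\mu\beta\big(\|Qe'\|-D_j/2\big).
\]
So every step of the cycle satisfies
\[
\|Qe'\|\le\tfrac34D_j\qquad\text{or}\qquad
\|Qe'\|^2\le\|Qe\|^2-\tfrac12t\mu\beta D_j .
\]
Unit steps therefore preserve $\|Qe\|\le D_j$, and the long step gives
$\|Qe'\|^2\le(1-\frac1{80\kappa})D_j^2\le D_{j+1}^2$. This proves (\ref{inv}) for
$j+1$, and also $\|e\|\le2D_j$ throughout cycle $j$.

At the start of cycle $J$ we have $\|e\|\le2D_J<80\kappa\beta\mu$. From then on,
each cycle consists of at least two unit steps. By Lemma \ref{local} with
$M=80\kappa$, the error does not increase, and each cycle multiplies it by at most
$(1+\frac1{80\kappa})^{-1}\le1-\frac1{160\kappa}$.
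\end{proof}

A Gaussian matrix with $n\ge2m$, scaled to norm one, has $\chi=O(1)$ with high
probability. For such matrices the bound has the extra factor $\ell$, which is
logarithmic in $1/\mu$.

\begin{theorem}\label{mono}
Let Assumption {\rm\ref{rip}} hold with $\bar x\ne0$, and let $\nu$ be the
smallest nonzero $|\bar x_i|$. In Algorithm {\rm\ref{alg2}} take
$\beta=\sqrt r/24$ and
\[
K=\lceil136\kappa\Lambda\log t\rceil,\qquad\text{where }\Lambda\ge1+4\tau/\nu .
\]
Suppose that $\mu$ is so small that $t\ge3$ and $K\mu G\le D$. Then $F(x_k)$ is
nonincreasing. For $\epsilon\le D$, we have $\|x_k-x^*\|\le\epsilon$ after
\[
O\big(\kappa\Lambda\log t+\kappa^3\Lambda+\kappa\log(D/\epsilon)\big)
\]
iterations, with an absolute implied constant.
\end{theorem}
\begin{proof}
Monotonicity follows from Lemma \ref{damped}, which includes unit steps. For
$k\le K$ put $u_k=z_k-\bar x$.

We first show that $Au_k$ controls $u_k$. By (\ref{null}),
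$\|Q(x_k-\bar x)\|\le D+K\mu G\le\tau\beta/2$. Since
$\tau Q\xi_k=Q(x_k-\bar x)-Qu_k$, it follows that
$\ip{\xi_k}{Qu_k}\le\frac\beta2\|Qu_k\|$. Lemma \ref{basic} now gives
$\|Qu_k\|\le4(G/\beta)\|Pu_k\|$. Hence
\begin{equation}\label{cone}
\|u_k\|^2\le17\kappa\|Au_k\|^2 .
\end{equation}

We use the dual function of the linearized Bregman method (compare \cite{LY}),
\[
\Phi(y)=\tfrac12\|S_\tau(y)\|^2-\ip{y}{\bar x}+\tfrac12\|\bar x\|^2+\tau\|\bar x\|_1 .
\]
Its gradient $S_\tau(y)-\bar x$ is $1$-Lipschitz, and
\[
\Phi(y_k)=\tfrac12\|u_k\|^2+\tau\sum_i\big(|\bar x_i|-\xi_{k,i}\bar x_i\big).
\]
Each term of the sum is nonnegative. It can be positive only if $\bar x_i\ne0$ and
$z_{k,i}\bar x_i\le0$. In that case $|u_{k,i}|\ge|\bar x_i|\ge\nu$, so the term is
at most $2u_{k,i}^2/\nu$. Thus
\begin{equation}\label{sand}
\|u_k\|^2\le2\Phi(y_k)\le\Lambda\|u_k\|^2 .
\end{equation}

For $k<K$, (\ref{breg}) reads $y_{k+1}=y_k-Hu_k-\mu\zeta_k$, where
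$\zeta_k=\xi_k-A^\top\omega/\mu$ and $\|\zeta_k\|\le2G$. The descent lemma,
(\ref{cone}) and (\ref{sand}) give
\begin{align*}
\Phi(y_{k+1})-\Phi(y_k)
&\le-\|Au_k\|^2+\tfrac12\|Hu_k\|^2-\mu\ip{(I-H)u_k}{\zeta_k}+\tfrac12\mu^2\|\zeta_k\|^2\\
&\le-\frac{\|u_k\|^2}{34\kappa}+2\mu G\|u_k\|+2\mu^2G^2\\
&\le-\frac{\|u_k\|^2}{68\kappa}+70\kappa\mu^2G^2
\ \le\ -\frac{\Phi(y_k)}{34\kappa\Lambda}+70\kappa\mu^2G^2 .
\end{align*}
Also $u_0=(I-tH)(x_0-\bar x)-\tau\zeta_0$, so
$\|u_0\|\le tD+2\tau G\le3t^2\mu G$. By the choice of $K$,
\[
\|u_K\|^2\le2\Phi(y_K)\le(9+4760\kappa^2)\Lambda\mu^2G^2 .
\]

Lemma \ref{sharp} now gives $\|z_K-x^*\|\le75\kappa\sqrt\Lambda\,\mu G$. Step 2
ensures $F(x_{K+1})\le F(z_K)$. Using both sides of (\ref{growth}) and
$G^2\le\kappa\beta^2$, we obtain $\|x_{K+1}-x^*\|=O(\kappa^3\Lambda\mu\beta)$.

By Lemma \ref{local}, $O(M)$ unit steps halve an error bound $M\mu\beta$ when
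$M\ge36\kappa$. So $O(\kappa^3\Lambda)$ steps bring the error below
$36\kappa\mu\beta$, which is at most $K\mu G\le D$. Another
$O(\kappa\log(D/\epsilon))$ steps bring it below $\epsilon$.
\end{proof}

\section{A lower bound for all line searches}\label{seclow}
This section concerns the random model. Here $x_0=P\bar x$,
$\nabla f(x)=Px-x_0$, and $\|Ax-b\|=\|Px-x_0\|$. For a set $J$ of indices we write
\[
\fr(J)=\frac{\#J}n,\qquad [v]_J=\Big(\frac1n\sum_{i\in J}v_i^2\Big)^{1/2},\qquad
[v]=\frac{\|v\|}{\sqrt n}.
\]
The letters $c,C$ denote positive constants that depend only on
$\delta,\rho,\Gamma$ and may change from line to line. We always take $n$ large.
In the next theorem the thresholds $\tau_k$ are free parameters.

\begin{theorem}\label{lower}
There are $c,\eta_0>0$ such that, for $n^{-1/2}\le\eta\le\eta_0$, the following
holds with probability at least $1-\exp(-cn^{2/3})$. For all
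$t_j,\tau_j\in[0,\exp(n^{1/4})]$, all $\theta_j\in[0,1]$ and all
$k\le c\eta^{-1/3}$, the iteration {\rm(\ref{iter})} satisfies
\[
\max_{j<k}\,[Pz_j-x_0]\le\sqrt\eta\quad\Longrightarrow\quad[x_k]\le1.3 .
\]
\end{theorem}

The idea is as follows. The iterate cannot move far until a fixed fraction of its
coordinates have lost their initial sign. Each such loss is a nonlinear event,
and it takes $z_k$ out of the span of the earlier vectors. A random $P$ turns the
new component into residual. If the residual is to stay below $\sqrt\eta$, only a
fraction $O(\eta^{1/3})$ of the signs can be lost in one step.

\subsection{Probabilistic preliminaries}
We use three standard facts \cite{Ver}, in which $c_1,C_1$ are absolute constants.
\begin{enumerate}
\item[(F1)] The singular values of an $n\times d$ standard Gaussian matrix,
$d\le n$, lie within $\sqrt d+u$ of $\sqrt n$ with probability at least
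$1-2e^{-u^2/2}$.
\item[(F2)] For $n$ independent and identically distributed points in $\R^d$,
with probability at least $1-2e^{-2nu^2}$, the empirical and true measures of
every intersection of two half-spaces differ by at most $C_1\sqrt{d/n}+u$. This is
the Vapnik--Chervonenkis bound combined with the bounded differences inequality.
\item[(F3)] Let $\Pi$ be a uniformly distributed orthogonal projector of rank $d$
in $\R^{n'}$, $v$ a unit vector, and $0<u<1$. Then
$\big|\|\Pi v\|^2-d/n'\big|\le ud/n'$ with probability at least $1-2e^{-c_1u^2d}$.
\end{enumerate}

Let $g$ be a standard normal variable. Call a vector $v\neq0$
\emph{$\varepsilon$-normal} if
\[
\big|\fr\{i:v_i/[v]\in\mathcal I\}-\Prob(g\in\mathcal I)\big|\le\varepsilon
\qquad\text{for every interval }\mathcal I.
\]
Fix a sufficiently small absolute constant $\varepsilon_0$.

\begin{lemma}\label{good}
For suitable $\delta_0\le1/16$ and $\rho_0(\delta)\le\varepsilon_0$, the following
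statements hold with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item[(i)] Assumption {\rm\ref{rip}} holds with some $r\ge cn$, and
$0.9\le[x_0]\le1.1$.
\item[(ii)] Every nonzero vector in the range of $P$ is $\varepsilon_0$-normal.
\item[(iii)] Every $v$ with $[v]\ge0.8$ and $[Qv]\le5\varepsilon_0$ is
$10^{-3}$-normal.
\end{enumerate}
\end{lemma}
\begin{proof}
By \cite{BDDW}, (F3) implies the restricted isometry property with $\gamma=m/n$
and $r\ge c(\delta)n$, with exponentially small failure probability. Together with
(F3) applied to $\bar x$, this gives (i).

The range of $P$ has the law of the column space of an $n\times m$ standard
Gaussian matrix. Apply (F2) to the rows of that matrix with $u=\sqrt\delta$, and
(F1) with $u=\sqrt{\delta n}$. They show that all nonzero vectors of the column
space are $O(\sqrt\delta)$-normal, with an absolute constant. This gives (ii).

For $v$ as in (iii), $v/[v]$ and $Pv/[Pv]$ differ by $O(\varepsilon_0)$ in the
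norm $[\,\cdot\,]$. By Chebyshev's inequality, they differ by more than
$\varepsilon_0^{2/3}$ on at most a fraction $O(\varepsilon_0^{2/3})$ of the
coordinates. So (iii) follows from (ii).
\end{proof}

The next lemma is a form of Bolthausen's conditioning technique \cite{Bol}; see
\cite{Lu} for Haar matrices.

\begin{lemma}\label{cond}
Let $N\le m/4$. Let $v_0,\dots,v_N$ be vectors such that each $v_j$ is a measurable
function of $Pv_0,\dots,Pv_{j-1}$. Put $V_j=\spn\{v_i,Pv_i:i<j\}$, and let
$v_j^\perp$ be the component of $v_j$ orthogonal to $V_j$. On an extended
probability space there are independent standard Gaussian vectors
$Z_0,\dots,Z_N\in\R^n$ with
\[
V_{j+1}\subset V_j+\spn\{v_j,Z_j\}.
\]
Moreover, with probability at least $1-e^{-cn}$, we have
$\|Pv_j^\perp\|^2\ge\frac\delta4\|v_j^\perp\|^2$ for all $j$.
\end{lemma}
\begin{proof}
The space $V_j$ is invariant under $P$. Conjugating $P$ by an orthogonal map that
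fixes $V_j$ pointwise does not change $Pv_0,\dots,Pv_{j-1}$. By induction, given
these vectors, the restriction of $P$ to $V_j^\perp$ is a uniformly distributed
projector of rank at least $m-j$. The last claim follows from (F3).

Let $E_j$ be the orthogonal complement of $V_j+\spn\{v_j\}$, and let $w_j$ be the
component of $Pv_j$ in $E_j$. Given the past, the law of $w_j$ is invariant under
the orthogonal group of $E_j$. Take the direction of $w_j$, or an independent
uniform direction in $E_j$ if $w_j=0$. Multiply it by the norm of an independent
standard Gaussian vector of $E_j$, and add an independent standard Gaussian vector
of $E_j^\perp$. The result $Z_j$ is standard Gaussian and independent of the past,
and $Pv_j\in V_j+\spn\{v_j,Z_j\}$.
\end{proof}

\subsection{A fixed parameter sequence}
Put $q=\eta^{1/3}$ and let $N\le1/q$. Fix deterministic parameters
$(t_j,\tau_j,\theta_j)_{j<N}$. Apply Lemma \ref{cond} with $v_0=\bar x$ and
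$v_{j+1}=z_j$. Then $x_0,x_k,y_k\in V_{k+1}$. Let $Z$ be the matrix with columns
$Z_0,\dots,Z_N$, and denote its rows by $Z^i$.

Let $\sigma=\operatorname{sign}(x_0)$, and define
\[
U_0=\{i:\bar x_i=0\},\qquad U_{k+1}=\{i\in U_k:\sigma_iz_{k,i}>0\}.
\]
The set $U_0$ is deterministic, $\fr(U_0)\ge1-\varepsilon_0$, and almost surely
$\sigma_i=\pm1$ on $U_0$. For $i\in U_k$ we have $\sigma_ix_{k,i}>0$ and
$\xi_{j,i}=\sigma_i$ for all $j<k$.

Call a vector \emph{simple} if it has the form $a\sigma+Z\phi$ with $a\in\R$ and
$\phi\in\R^{N+1}$. We have $\bar x=0$ on $U_0$ and $z_k=y_k-\tau_k\sigma$ on
$U_{k+1}$. By Lemma \ref{cond} and induction,
\begin{equation}\label{simple}
\text{every vector of $V_{k+1}$ agrees on $U_k$ with a simple vector.}
\end{equation}

Since $q^3\ge n^{-1/2}$, we have $\sqrt{(N+1)/n}=o(q)$. By (F1) and (F2), with
probability at least $1-e^{-cnq^2}$,
\begin{equation}\label{vc}
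[Z\phi]\le2\|\phi\|,\qquad
\big|\fr\{i\in U_0:Z^i\in W\}-\fr(U_0)\,\mathcal G(W)\big|\le q
\end{equation}
for all $\phi$ and all intersections $W$ of two half-spaces. Here $\mathcal G$ is
the standard Gaussian measure on $\R^{N+1}$.

For the rest of this subsection we assume (\ref{vc}) and the conclusions of Lemmas
\ref{good} and \ref{cond}. The argument is then deterministic. The constant
$\eta_0$ is chosen last.

\begin{lemma}\label{small}
Let $w=a\sigma+Z\phi$ with $(a,\phi)\ne0$. For $\lambda>0$,
\begin{equation}\label{ball}
\fr\{i\in U_0:|w_i|\le\lambda\}\le\frac{C\lambda}{|a|+\|\phi\|}+2q .
\end{equation}
If $J\subset U_0$ and $\fr(J)\ge10^{-3}$, then
\begin{equation}\label{remez}
\tfrac12[w]\le|a|+\|\phi\|\le C[w]_J .
\end{equation}
\end{lemma}
\begin{proof}
Put $M=|a|+\|\phi\|$. For (\ref{ball}) we may assume $\lambda\le M/4$. If
$|w_i|\le\lambda$, then $(Z\phi)_i$ lies within $\lambda$ of $a$ or of $-a$.
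Either $\|\phi\|\ge M/2$, or both of these intervals are at distance at least
$M/4$ from zero. In each case $\|\phi\|g$ falls in them with probability at most
$C\lambda/M$. Now (\ref{vc}) gives (\ref{ball}).

For a small constant $c$, (\ref{ball}) shows that $|w_i|>cM$ on at least half of
$J$. This gives the second inequality in (\ref{remez}). The first follows from
(\ref{vc}).
\end{proof}

\begin{lemma}\label{step}
There are constants $p_0\in(0,\varepsilon_0]$ and $C_0\ge1$ with the following
property. Let $k\le N$, and suppose that $\fr(U_0\setminus U_k)\le p_0$ and
$[Pz_j-x_0]\le2\sqrt\eta$ for all $j<k$. Then $[Qx_k]\le5\varepsilon_0$. If in
addition $k<N$ and $[Pz_k-x_0]\le2\sqrt\eta$, then
\[
\fr(U_k\setminus U_{k+1})\le C_0q .
\]
\end{lemma}
\begin{proof}
Write $U,x,y,z,\tau$ for $U_k,x_k,y_k,z_k,\tau_k$. No constant below depends on
$p_0$. We have $\fr(U)\ge1-2\varepsilon_0$. Since $x$ is a convex combination of
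$x_0,z_0,\dots,z_{k-1}$, we also have $[Px-x_0]\le2\sqrt\eta$. Hence
$0.8\le[Px]\le1.2$.

\smallskip\emph{Step 1: the null space component is small.}
Let $\Theta=\sum_{j<k}\theta_j\tau_j$ and $v=x+\sum_{j<k}\theta_j\tau_j\xi_j$. By
(\ref{null}), $v=Pv$, so $[v]\le1.2+\Theta$. On $U$ we have $|v_i|>\Theta$. Lemma
\ref{good}(ii) gives $\Prob(|g|\le\Theta/[v])\le3\varepsilon_0$. Therefore
$\Theta\le4\varepsilon_0(1.2+\Theta)$, and
\[
[Qx]\le\Theta\le5\varepsilon_0 .
\]

Assume from now on that $[Pz-x_0]\le2\sqrt\eta$. Then $0.8\le[Pz]\le1.2$. Since
$y=z+\tau\xi_k$ and $Qy=Qx$,
\begin{equation}\label{ybounds}
0.8\le[z]\le[y]\le1.3+\tau,\qquad [y-x]\le\tau+4\sqrt\eta .
\end{equation}
By Lemma \ref{good}(iii), both $x$ and $y$ are $10^{-3}$-normal.

\smallskip\emph{Step 2: $x$ and $y$ have large Gaussian parts.}
For $v\in\{x,y\}$, use (\ref{simple}) to write $v=a_v\sigma+Z\phi_v$ on $U$. Each
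of the sets
\[
\{i\in U:|v_i|\le[v]/2\},\qquad\{i\in U:|v_i|\ge[v]\}
\]
has fraction at least $1/4$. On one of them,
$|(Z\phi_v)_i|\ge\big||v_i|-|a_v|\big|\ge[v]/4$. With (\ref{vc}) and
(\ref{remez}), this gives
\begin{equation}\label{gauss}
\|\phi_v\|\ge[v]/16,\qquad |a_v|\le C[v].
\end{equation}

\smallskip\emph{Step 3: $z$ is nearly simple.}
Let $z^\perp$ be the component of $z$ orthogonal to $V_{k+1}$. This space is
invariant under $P$ and contains $x_0$. So $Pz^\perp$ is the component of
$Pz-x_0$ orthogonal to $V_{k+1}$. Lemma \ref{cond} gives
$[z^\perp]\le C\sqrt\eta$. By (\ref{simple}), there is a simple $w$ with
$[z-w]_U\le C\sqrt\eta$.

Suppose that $z$ equals a simple vector $w'$ on some $J\subset U$ with
$\fr(J)\ge10^{-3}$. Then $[w-w']_J\le C\sqrt\eta$. Applying (\ref{remez}) to
$w-w'$, we obtain
\begin{equation}\label{rigid}
[z-w']_U\le C\sqrt\eta .
\end{equation}

\smallskip\emph{Step 4: $\tau<1/100$.}
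Suppose not. Then $\tau/[y]\ge1/131$ by (\ref{ybounds}). Since
$\Prob(|g|\le1/131)>0.006$, the vector $z$ vanishes on a subset of $U$ of fraction
at least $10^{-3}$. By (\ref{rigid}) with $w'=0$,
\begin{equation}\label{zsmall}
[z]_U\le C\sqrt\eta .
\end{equation}
On the other hand,
\[
\frac{\tau\|z\|_1}n+[z]^2=\frac{\ip yz}n\le[y][Pz]+[Qy][z]\le1.2[y]+[z]^2 .
\]
Lemmas \ref{basic} and \ref{sharp} give
$\|z\|_1\ge\|\bar x\|_1-2n\sqrt\eta\ge cn$. Hence $\tau\le C[y]$. By
(\ref{gauss}) and $[y]\ge0.8$, it follows that $|a_y|+\tau+1\le C_2\|\phi_y\|$ for
a constant $C_2$. Define
\[
p_0=\min\{\varepsilon_0,\tfrac14\Prob(g\ge C_2)\}.
\]
By (\ref{vc}), the set of $i\in U_0$ with $(Z\phi_y)_i\ge C_2\|\phi_y\|$ has
fraction at least $2p_0$. Its intersection with $U$ has fraction at least $p_0$,
and there $z_i\ge1$. So $[z]_U\ge\sqrt{p_0}$. For small $\eta_0$ this contradicts
(\ref{zsmall}).

\smallskip\emph{Step 5: counting the lost signs.}
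Put $y'=y-\tau\sigma$, so that $U_{k+1}=\{i\in U:\sigma_iy_i'>0\}$. By Step 4 and
(\ref{ybounds}),
\[
[y'-x_0]\le2\tau+6\sqrt\eta+5\varepsilon_0\le0.03 .
\]
So $|y'_i-x_{0,i}|\ge0.2$ on a fraction at most $0.03$ of the indices. By Lemma
\ref{good}, $|x_{0,i}|\le0.2$ on a fraction at most $0.2$. Hence
$\fr(U_{k+1})\ge1/2$.

On $U_{k+1}$ we have $z=y'$, so (\ref{rigid}) gives $[z-y']_U\le C\sqrt\eta$. On
$U\setminus U_{k+1}$, the definition of $S_\tau$ gives
\[
|z_i-y_i'|=\min\{2\tau,|y_i'|\}.
\]

Suppose first that $\tau\ge q$. Then every $i\in U\setminus U_{k+1}$ has
$|y'_i|\le q$ or $|z_i-y'_i|\ge q$. By (\ref{ball}), (\ref{gauss}) and Chebyshev's
inequality,
\[
\fr(U\setminus U_{k+1})\le Cq+C\eta/q^2\le Cq .
\]

Suppose now that $\tau<q$. Then $[y'-x]\le6q$, and (\ref{remez}) gives
\[
|a_y-\tau-a_x|+\|\phi_y-\phi_x\|\le Cq .
\]
Every $i\in U\setminus U_{k+1}$ has $\sigma_ix_i>0\ge\sigma_iy'_i$. So $Z^i$ lies
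in one of the two wedges
\[
W_\pm=\big\{\psi:\ a_x\pm\ip{\phi_x}{\psi}>0\ge a_y-\tau\pm\ip{\phi_y}{\psi}\big\}.
\]
Let $X$ and $Y$ be the two affine functions that define one wedge, regarded as
random variables under $\mathcal G$. By (\ref{gauss}), $\|\phi_x\|\ge1/20$ and
$|a_x|\le C$. Projecting $\phi_y$ onto $\phi_x$, we can write $Y=(1+\lambda)X+Y'$.
Here $|\lambda|\le Cq\le1/2$, $Y'$ is independent of $X$, and $\mathbb E|Y'|\le Cq$.
The event $X>0\ge Y$ implies $0<X\le2|Y'|$. Since $X$ has bounded density,
$\mathcal G(W_\pm)\le Cq$. By (\ref{vc}), again $\fr(U\setminus U_{k+1})\le Cq$.
\end{proof}

\subsection{All parameter sequences}
\emph{Proof of Theorem {\rm\ref{lower}}.}
Let $N=\lfloor p_0/(C_0q)\rfloor$, so that $N\le n^{1/6}$. Work on the event of
Lemma \ref{good}. For a fixed parameter sequence, induction with Lemma \ref{step}
shows that $\fr(U_0\setminus U_k)\le kC_0q\le p_0$ as long as the residual bounds
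hold. Hence, outside an event of probability at most
$e^{-cnq^2}\le\exp(-cn^{2/3})$, we have for all $k\le N$
\begin{equation}\label{robust}
\max_{j<k}\,[Pz_j-x_0]\le2\sqrt\eta\quad\Longrightarrow\quad
[x_k]\le1.2+5\varepsilon_0 .
\end{equation}

Put $B=\exp(n^{1/4})$. In the norm $[\,\cdot\,]$, $S_\tau(y)$ is $1$-Lipschitz in
each of $y$ and $\tau$. By induction on $k$, all $x_k$ and $z_k$ under
consideration are Lipschitz functions of the $3N$ parameters, with constant
$(CB)^{N+1}$ in the maximum norm. Take a grid of spacing $\sqrt\eta\,(CB)^{-N-1}$ in
the parameter box. The logarithm of its size is $O(N^2n^{1/4})=O(n^{7/12})$.
Since $7/12<2/3$, (\ref{robust}) holds at all grid points simultaneously with
probability at least $1-\exp(-cn^{2/3})$.

The vectors $x_k,z_k$ of any run lie within $\sqrt\eta$ of those of a grid run. If
the run has residuals at most $\sqrt\eta$ for $j<k$, then (\ref{robust}) applies to
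the grid run. Thus $[x_k]\le1.2+5\varepsilon_0+\sqrt\eta\le1.3$. \hfill$\square$

\medskip
\emph{Proof of Theorem {\rm\ref{main}}.}
By Lemmas \ref{good} and \ref{sharp}, we have $\chi=1$, $\beta\ge c\sqrt n$,
$\kappa\le C$ and $[x^*-\bar x]\le C\mu$. Since $[\bar x]=\delta^{-1/2}\ge4$, we
get $3\le[x^*]\le C$ for small $\mu_0$. Also $F(x_0)=\mu\|x_0\|_1$ lies between
$c\mu n$ and $1.1\mu n$.

(a) The bound $F(x_k)\le LF(x_0)$ gives $[Px_k-x_0]^2\le2.2L\mu$. Since
$z_k=(x_{k+1}-(1-\theta_k)x_k)/\theta_k$, it follows that
\[
[Pz_k-x_0]^2\le\eta:=9L\mu/\theta^2 .
\]
Note that $\eta\ge n^{-1/2}$. If $\eta\le\eta_0$, Theorem \ref{lower} gives
$[x_k]\le1.3<\frac12[x^*]$ for $k\le c\eta^{-1/3}$. So the required accuracy has
not been reached at these $k$. If $\eta>\eta_0$, the claim follows from $N\ge1$
after decreasing $c$. To cover all $L$ and $\theta$ at once, apply Theorem
\ref{lower} to the $O(\log n)$ admissible values $2^{-j}\eta_0$ and round $\eta$
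up.

(b) Apply Theorem \ref{fast} with $\ell=1$ and $D_0=C\sqrt n$. All iterates lie
within $2D_0$ of $x^*$, so (\ref{growth}) gives $F(x_k)\le Cn\le(C/\mu)F(x_0)$.

(c) Apply Theorem \ref{mono} with $D=\|\bar x\|$. Then $\tau$ and $\nu$ are of
order one, so we may take $\Lambda\le C$. Thus $t$ is of order $1/\mu$ and
$K\le C\log(1/\mu)$. The smallness conditions hold for small $\mu_0$.
\hfill$\square$

\section{Some extensions}\label{secext}
Lemmas \ref{basic} and \ref{local} and Theorem \ref{fast} use only that $R$ is
convex and $G$-Lipschitz and that $x^*$ is $\beta$-sharp. They remain valid for
any such regularizer, with $S_\tau$ replaced by the proximal map of $\tau R$. We
give two applications.

First, consider (\ref{prob}) without Assumption \ref{rip}. If $x^*$ is unique, the
directional derivative of $\|\cdot\|_1$ at $x^*$ is positive on the unit sphere of
$\ker A$, because the norm is polyhedral. The minimum of this derivative is a
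sharpness constant, and it depends only on $A$ and the sign pattern of $x^*$. There
are finitely many patterns. So one constant $\beta(A)>0$ serves for all $b$ and
$\mu$ for which the solution is unique. The contraction factor per cycle of
Algorithm \ref{alg1} then depends on $A$ alone.

Second, let $R$ be the trace norm $\|\cdot\|_*$ on $n_1\times n_2$ matrices, as in
\cite[Section 4]{XWQ}. Then $G^2=\min\{n_1,n_2\}$. Read Assumption \ref{rip} with
rank in place of the number of nonzero entries and the spectral norm in place of
$\|\cdot\|_\infty$, and suppose $r\le G^2$ and $s\le r/40000$. The proof of Lemma
\ref{sharp} goes through with three changes.
\begin{itemize}
\item Inequality (\ref{shell}) follows by splitting the singular value
decomposition into blocks, and (\ref{decomp}) holds with $2s$ in place of $s$.
\item By Weyl's inequality, the counting argument shows that at most $512s$
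singular values of $\xi^*$ exceed $3/4$.
\item Let $\Pi_1,\Pi_2$ project onto the complements of the corresponding left and
right singular spaces. Then
$\|x\|_*-\ip{\xi^*}{x}\ge\frac14\|\Pi_1x\Pi_2\|_*$ for all $x$, and in particular
$\Pi_1x^*\Pi_2=0$. Moreover, $v-\Pi_1v\Pi_2$ has rank at most $1024s\le r/36$.
\end{itemize}
So again $\beta=\sqrt r/24$. For orthonormal measurements, singular value
thresholding with the steps of Algorithm \ref{alg1} reaches accuracy $\epsilon$ in
$O\big(\frac{\min\{n_1,n_2\}}r\log\frac{D_0}\epsilon\big)$ iterations, uniformly
in $\mu$.

\section{Conclusions}\label{seccon}
At fixed $\mu$, and without momentum, the iteration of \cite{XWQ} can converge
exponentially faster than FISTA on compressive sensing problems. Theorem
\ref{main} shows what this requires: either the objective rises far above its
initial value, or some long steps are very strongly damped. Algorithms \ref{alg1}
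and \ref{alg2} show that each option suffices. A monotone or nonmonotone search of
the type in \cite{GLL,ZH} that acts only on $t_k$ allows neither.

The results have some limits. Our upper bounds contain the factor $n/r$, so they
match the order of the continuation bound of \cite{XZ} only when $r$ is
proportional to $n$. The monotone bound also depends on the dynamic range of the
signal. The lower bound is proved for small undersampling ratios, and we do not
know whether the exponent $1/3$ is optimal. For NBBL1 itself, with the initial
step $\alpha=h$ recommended in \cite{XWQ}, it shows that a polylogarithmic
iteration count requires some iteration with $\Omega(\log(1/\mu))$ backtracking
steps. Whether the Barzilai--Borwein coefficient can exploit such iterations
remains open.

\end{document}
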